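\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\oW}{\overline{W}}
\newcommand{\ow}{\overline{w}}
\newcommand{\oP}{\overline{P}}
\newcommand{\op}{\overline{p}}
\newcommand{\oD}{\overline{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\title{A short proof of the error exponents for adaptive discrimination of two classical channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi proved, under regularity conditions, that adaptive inputs do not improve the Stein, Chernoff, Hoeffding, or Han-Kobayashi exponent of two memoryless classical channels. A short and self-contained proof is given for general alphabets. Its core is an inequality between two means of two numbers, iterated by induction on the number of channel uses. The Chernoff bound is obtained for arbitrary channels, the Hoeffding bound at positive rates when the reverse relative entropy is bounded over the inputs, and the Han-Kobayashi bound when the likelihood ratio has finite moments for each input. The Stein bound keeps Hayashi's continuity condition.
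\end{abstract}

\begin{IEEEkeywords}
Hypothesis testing, Channel discrimination, Adaptive method, Power mean, Stein's lemma, Chernoff bound, Hoeffding bound, Han-Kobayashi bound
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{esting} one distribution against another from $n$ independent samples leads to four classical exponents, named after Stein, Chernoff \cite{Chernoff}, Hoeffding \cite{Hoeffding,Blahut}, and Han-Kobayashi \cite{HK,NK}. When the hypotheses are channels, the tester also chooses the inputs, and may let each input depend on the data seen so far. Hayashi \cite{Hayashi} showed, under regularity conditions, that this freedom improves none of the four exponents. Repeating one input suffices for the first three, and a random choice between two inputs suffices for the fourth.

Two parts of his proof carry most of the difficulty. The first is the converse of the Hoeffding bound, from which the Chernoff bound is deduced. It builds an auxiliary channel by solving an optimization problem for each input, applies the strong and the weak converse of Stein's lemma to that channel, and ends with an equicontinuity estimate. The second is the exchange of an infimum and a supremum in the Han-Kobayashi bound, which is done by a long approximation argument.

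Several authors have returned to the problem. Polyanskiy-Verd\'u \cite{PV} studied it for discrete channels. Nitinawarat-Atia-Veeravalli \cite{NAV} obtained the Chernoff bound for finitely many inputs under a second moment condition, again with a tilted distribution for each input. Tay \cite{Tay} proved related results for sensor networks, also under second moment conditions. For classical-quantum channels, Wilde et al.\ \cite{WBHK} treated Stein's lemma and the strong converse exponent, and Salek-Hayashi-Winter \cite{SHW} the Chernoff and Hoeffding bounds. The tilting argument can be shortened by a law of large numbers for martingales. Even then, one must select a tilt for every input, construct a third process, and control its fluctuations uniformly in the input.

The present proof has none of these steps. We replace $\min(u,v)$, the Bayes error for prior weights $u,v$ and no data, by the smaller function $(u^{-\delta}+v^{-\delta})^{-1/\delta}$. For small $\delta$, one use of the channel multiplies this function by at least a geometric mean of the two likelihoods, minus a small multiple of their sum. The integral of that sum does not depend on the input. Hence an induction gives the exponent of every exponentially weighted sum of the two errors, for arbitrary channels. The Chernoff bound is a special case. The Hoeffding bound at positive rates follows in a few lines when the reverse relative entropy is bounded. When the likelihood ratios have finite moments, the same formula supplies the large deviation estimate for the Han-Kobayashi bound, and the long approximation is replaced by the choice of two disjoint intervals. The Stein bound, under Hayashi's continuity condition, and the Han-Kobayashi converse already had short proofs. For them we keep the inequality used in \cite{Hayashi}, whose idea is due to Nagaoka \cite{Nagaoka}, and prove it by the same kind of induction.

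The ingredients have a history. Negative power means appear in one-shot bounds on the Bayes error in \cite{SV,RT,SasonVerdu}. Their one-step expansion is the usual analysis of exponential weights in online learning \cite[Ch.~2]{CBL}. Proving a bound for all adapted processes from a pointwise inequality is the Bellman-Burkholder method; see \cite{BN,RS}. The weighted sum of errors is also studied in \cite{SHW}. The two-interval argument is the one-dimensional case of the theorem on convex games of Bohnenblust-Karlin-Shapley \cite{BKS}, and randomized tests were used for the Han-Kobayashi bound by Nakagawa-Kanaya \cite{NK}. Our contribution is the uniform inequality of Lemma \ref{Lmean} and the resulting short route to Hayashi's theorems. No result of the works cited above is assumed in the proofs.

Section \ref{s2} fixes the notation for two distributions, and Section \ref{s3} states the theorems. Section \ref{s4} proves two inequalities valid for all adaptive methods. The four bounds are derived from them in Sections \ref{s5}, \ref{s6}, and \ref{s7}.

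\section{Discrimination of two probability distributions}\label{s2}
Let $P$ and $\oP$ have densities $p$ and $\op$ with respect to $\mu=P+\oP$. Logarithms are natural, and $D(P\|\oP):=\E_P\log(p/\op)$. For $s\le1$, put
\[
\Phi(s|P\|\oP):=\E_P\bigl[(\op/p)^s\bigr],\qquad
\phi(s|P\|\oP):=\log\Phi(s|P\|\oP),
\]
where $0^s:=0$ for $s\ge0$ and $0^s:=\infty$ for $s<0$. On $[0,1]$ we have $\Phi(s)=\int_{p\op>0}p^{1-s}\op^{\,s}d\mu$, which is continuous by dominated convergence. If $\Phi$ is finite for all $s<0$, then $P\ll\oP$ and $\Phi(0)=1$. In that case $\Phi$, being a moment generating function, is convex and continuous on $(-\infty,0]$ and differentiable in the interior.

The Hoeffding exponent has two customary expressions \cite{Hoeffding,Blahut}. We recall why they agree. This fact is used only to write Theorem \ref{T2} in both forms.

\begin{lem}\label{Lsphere}
If $\oP\ll P$ and $r>0$, then
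\[
\sup_{0\le s<1}\frac{-sr-\phi(s|P\|\oP)}{1-s}=\min_{Q:D(Q\|\oP)\le r}D(Q\|P).
\]
\end{lem}
\begin{IEEEproof}
Call the fraction $g(s)$, and let $dP_s:=(\op/p)^s dP/\Phi(s)$. Every $Q$ with $D(Q\|\oP)\le r$ satisfies
\begin{equation}
(1-s)D(Q\|P)+sD(Q\|\oP)=D(Q\|P_s)-\phi(s),\label{var}
\end{equation}
so $D(Q\|P)\ge g(s)$. Since $\phi(1)=0$, the function $g$ tends to $-\infty$ at $1$ and has a maximizer $s\in[0,1)$. Its derivative, one-sided at $0$, is $(D(P_s\|\oP)-r)/(1-s)^2$. At the maximizer, therefore, $D(P_s\|\oP)\le r$, with equality if $s>0$. Then (\ref{var}) with $Q=P_s$ gives $D(P_s\|P)=g(s)$.
\end{IEEEproof}

\section{Main result: Adaptive method}\label{s3}
Let $W$ and $\oW$ be channels, that is, Markov kernels from a measurable space $\cX$ to a measurable space $\cY$. The output distributions $W_x$ and $\oW_x$ have densities $w_x$ and $\ow_x$ with respect to $\mu_x:=W_x+\oW_x$. We abbreviate
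\[
\Phi_x(s):=\Phi(s|W_x\|\oW_x),\qquad \phi_x:=\log\Phi_x,\qquad
\phi(s|W\|\oW):=\sup_{x\in\cX}\phi_x(s).
\]
Let $\cP(\cX)$ be the set of input distributions, and $\cP^2(\cX)$ the set of those supported on at most two points. For $P\in\cP(\cX)$, write $WP$ for the joint distribution of input and output, and put
\[
\phi(s|W\|\oW|P):=\phi(s|WP\|\oW P)=\log\int\Phi_x(s)P(dx).
\]
(As in \cite{Hayashi}, measurability of the densities in $x$ is understood in this notation.)

A \emph{strategy of length $n$} draws each input $x_k$ from a distribution that depends measurably on $(x_1,y_1,\dots,x_{k-1},y_{k-1})$, and receives the output $y_k$. At the end it decides for $\oW$ with a probability $f(x_1,y_1,\dots,x_n,y_n)\in[0,1]$, and otherwise for $W$. Its error probabilities are $\alpha$ when $W$ is true and $\beta$ when $\oW$ is true. Let $\beta_n^*(\epsilon)$ be the infimum of $\beta$ subject to $\alpha\le\epsilon$.

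For a sequence $z=(z_n)$ write $e(z):=\liminf_n(-\frac1n\log z_n)$. Optimizing over sequences of strategies, one of each length, define
\begin{align*}
B(W\|\oW)&:=\sup\{e(\beta)\mid \alpha_n\to0\},&
B^*(W\|\oW)&:=\sup\{e(\beta)\mid \liminf\nolimits_n\alpha_n<1\},\\
B_e(r|W\|\oW)&:=\sup\{e(\alpha)\mid e(\beta)\ge r\},&
B_e^*(r|W\|\oW)&:=\inf\{e(1-\alpha)\mid e(\beta)\ge r\}.
\end{align*}

\begin{thm}[Stein bound]\label{T1}
Let $\oD:=\sup_xD(W_x\|\oW_x)$, and assume that $\phi(-t|W\|\oW)/t\to\oD$ as $t\downarrow0$. Then, for $0<\epsilon<1$,
\begin{equation}
B(W\|\oW)=B^*(W\|\oW)=\lim_{n\to\infty}\frac{-1}{n}\log\beta_n^*(\epsilon)=\oD.\label{stein}
\end{equation}
\end{thm}

\begin{thm}[Hoeffding bound]\label{T2}
Assume that $\sup_xD(\oW_x\|W_x)<\infty$. Then, for $r>0$,
\begin{equation}
B_e(r|W\|\oW)=\sup_{x\in\cX}\sup_{0\le s<1}\frac{-sr-\phi_x(s)}{1-s}
=\sup_{x\in\cX}\ \min_{Q:D(Q\|\oW_x)\le r}D(Q\|W_x).\label{hoeff}
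\end{equation}
\end{thm}

\begin{thm}[Chernoff bound]\label{T3}
For arbitrary $W$ and $\oW$, with the infimum taken over strategies of length $n$,
\begin{equation}
\lim_{n\to\infty}\frac{-1}{n}\log\inf(\alpha+\beta)=\sup_{x\in\cX}\Bigl(-\min_{0\le s\le1}\phi_x(s)\Bigr).\label{chern}
\end{equation}
\end{thm}

\begin{thm}[Han-Kobayashi bound]\label{T4}
Assume that $\Phi_x(s)<\infty$ for every $x\in\cX$ and $s<0$. Then, for $r\ge0$,
\begin{align}
B_e^*(r|W\|\oW)&=\sup_{s\le0}\frac{-sr-\phi(s|W\|\oW)}{1-s}\nonumber\\
&=\inf_{P\in\cP(\cX)}\sup_{s\le0}\frac{-sr-\phi(s|W\|\oW|P)}{1-s}
=\inf_{P\in\cP^2(\cX)}\sup_{s\le0}\frac{-sr-\phi(s|W\|\oW|P)}{1-s}.\label{hk}
\end{align}
\end{thm}

The proofs show that the values (\ref{stein})--(\ref{chern}) are approached by repeating a single input. The value (\ref{hk}) is approached by independent inputs with a common distribution in $\cP^2(\cX)$.

\begin{rem}
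These statements contain Theorems 1--3 and Corollaries 1 and 2 of \cite{Hayashi}. The uniform bound on $\phi_x''$ assumed there for (\ref{hoeff}) and (\ref{chern}) is not needed. We have made two points of the arXiv text explicit. The definition of $B^*$ is printed there with an infimum, but the supremum is the quantity treated in its proof. Also, $r>0$ is necessary in (\ref{hoeff}), because always deciding for $W$ gives $B_e(0|W\|\oW)=\infty$.
\end{rem}

\section{Two inequalities for adaptive methods}\label{s4}
Adaptivity enters only through the following recursion. A strategy of length $0$ has $\alpha=f$ and $\beta=1-f$ for a number $f\in[0,1]$. A strategy of length $n+1$ draws its first input $x$ from some distribution $P^1$, sees $y$, and continues with a strategy of length $n$. If the continuation has errors $\alpha_{xy}$ and $\beta_{xy}$, then
\begin{equation}
\alpha=\iint\alpha_{xy}\,W_x(dy)P^1(dx),\qquad
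\beta=\iint\beta_{xy}\,\oW_x(dy)P^1(dx).\label{rec}
\end{equation}

\subsection{The weighted sum of the errors}
Fix $\eta>0$ and put $\delta:=\eta^3$. Define
\[
m(u,v):=(u^{-\delta}+v^{-\delta})^{-1/\delta}\quad(u,v>0),\qquad m(u,v):=0\quad(uv=0).
\]
Clearly $0\le m(u,v)\le\min(u,v)$.

\begin{lem}\label{Lmean}
For any $u,v\ge0$ there is $\sigma\in(0,1)$ such that, for all $p,q\ge0$,
\[
m(up,vq)\ge m(u,v)\bigl(p^{1-\sigma}q^{\sigma}-3\eta(p+q)\bigr).
\]
\end{lem}
\begin{IEEEproof}
We may assume $u,v>0$. Take
\[
s:=\frac{v^{-\delta}}{u^{-\delta}+v^{-\delta}},\qquad \sigma:=\frac{s+\eta}{1+2\eta}.
\]
The claim is trivial if $pq=0$. Otherwise, by homogeneity, let $\max(p,q)=1$, so that $pq=e^{-L}$ with $L:=|\log(p/q)|$. We have
\[
M:=\frac{m(up,vq)}{m(u,v)}=e^{-F(\delta)/\delta},\qquad
F(\tau):=\log\bigl((1-s)p^{-\tau}+sq^{-\tau}\bigr).
\]
Here $F(0)=0$ and $F'(0)=-\log(p^{1-s}q^s)$. Also $F''\le L^2$, since $F''(\tau)$ is the variance of a variable with values $\log p$ and $\log q$. Taylor's formula gives
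\[
M\ge p^{1-s}q^s e^{-\delta L^2/2}\ge p^{1-s}q^s-\delta L^2/2 .
\]
Multiply by $(pq)^\eta=e^{-\eta L}\le1$ and use $e^{-\eta L}L^2/2\le\eta^{-2}$. With $z:=p^{1-\sigma}q^\sigma$, this yields
\[
M\ge (pq)^\eta M\ge z^{1+2\eta}-\eta\ge z-3\eta,
\]
where the last step is Bernoulli's inequality $z^{1+2\eta}\ge1+(1+2\eta)(z-1)\ge z-2\eta$. Since $p+q\ge1$, the claim follows.
\end{IEEEproof}

For real $a,b$, define
\[
\cE_n(a,b):=\inf\bigl(e^{na}\alpha+e^{nb}\beta\bigr),\qquad
K(a,b):=\inf_{x\in\cX}\min_{0\le s\le1}\bigl((1-s)a+sb+\phi_x(s)\bigr),
\]
where the first infimum is over all strategies of length $n$.

\begin{lem}\label{Lkey}
For arbitrary channels, $\displaystyle\lim_{n\to\infty}\frac1n\log\cE_n(a,b)=K(a,b)$.
\end{lem}
\begin{IEEEproof}
Repeat an input $x$ and decide for the larger weighted likelihood. A minimum is at most a geometric mean, so for every $s\in[0,1]$,
\[
e^{na}\alpha+e^{nb}\beta=\int\min\bigl(e^{na}w_x^{\otimes n},e^{nb}\ow_x^{\otimes n}\bigr)d\mu_x^{\otimes n}
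\le e^{n((1-s)a+sb+\phi_x(s))}.
\]
Thus $\cE_n(a,b)\le e^{nK(a,b)}$.

For the converse, put $\lambda:=\max\{0,\,e^{K(a,b)}-3\eta(e^a+e^b)\}$. Integrating Lemma \ref{Lmean} with $p=e^aw_x(y)$ and $q=e^b\ow_x(y)$ gives
\begin{equation}
\int m(ue^aw_x,\,ve^b\ow_x)\,d\mu_x\ge\lambda\,m(u,v)\qquad(x\in\cX,\ u,v\ge0).\label{step}
\end{equation}
We claim that every strategy of length $n$ satisfies
\begin{equation}
ue^{na}\alpha+ve^{nb}\beta\ge\lambda^n m(u,v)\qquad(u,v\ge0).\label{ind}
\end{equation}
For $n=0$ this reads $uf+v(1-f)\ge m(u,v)$, which holds because $m\le\min$. Assume it for $n$. For a strategy of length $n+1$ and each first input $x$,
\[
\int\bigl[(ue^aw_x)e^{na}\alpha_{xy}+(ve^b\ow_x)e^{nb}\beta_{xy}\bigr]d\mu_x
\ge\lambda^n\int m(ue^aw_x,ve^b\ow_x)\,d\mu_x\ge\lambda^{n+1}m(u,v)
\]
by (\ref{step}). Averaging over $x$ as in (\ref{rec}) proves (\ref{ind}) for $n+1$.

Taking $u=v=1$, we obtain
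\begin{equation}
2^{-1/\delta}\lambda^n\le\cE_n(a,b)\le e^{nK(a,b)}.\label{finite}
\end{equation}
Take $n$-th roots, let $n\to\infty$, and then let $\eta\to0$.
\end{IEEEproof}

\subsection{The probability of correct acceptance}
\begin{lem}\label{Lholder}
If $t>0$ and $\phi(-t|W\|\oW)<\infty$, every strategy of length $n$ satisfies
\[
(1-\alpha)^{1+t}\le e^{n\phi(-t|W\|\oW)}\beta^{t}.
\]
\end{lem}
\begin{IEEEproof}
Put $\theta:=t/(1+t)$ and $\kappa:=e^{(1-\theta)\phi(-t|W\|\oW)}$. The claim is $1-\alpha\le\kappa^n\beta^\theta$. For $n=0$ it holds because $1-\alpha=\beta\le1$. The assumption implies $W_x\ll\oW_x$. So the induction hypothesis and H\"older's inequality give, for each $x$,
\[
\int(1-\alpha_{xy})\,dW_x
\le\kappa^n\int(\beta_{xy}\ow_x)^\theta\bigl(w_x^{1+t}\ow_x^{-t}\bigr)^{1-\theta}d\mu_x
\le\kappa^{n+1}\Bigl(\int\beta_{xy}\,d\oW_x\Bigr)^\theta .
\]
Average over $x$, using (\ref{rec}) and the concavity of $z\mapsto z^\theta$.
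\end{IEEEproof}

Lemmas \ref{Lkey} and \ref{Lholder} apply in particular to two distributions, viewed as channels with only one input.

\section{Proof of the Stein bound: (\ref{stein})}\label{s5}
Given $r<\oD$, repeat an input $x$ with $D(W_x\|\oW_x)>r$, and decide for $W$ when $w_x^{\otimes n}>e^{nr}\ow_x^{\otimes n}$. Then $\beta_n\le e^{-nr}$, and $\alpha_n\to0$ by the law of large numbers. This proves all the lower bounds in (\ref{stein}).

For the upper bounds we may assume $\oD<\infty$. For small $t>0$, Lemma \ref{Lholder} shows that every strategy with $\alpha\le\epsilon<1$ has
\[
\frac{-1}{n}\log\beta\le\frac{\phi(-t|W\|\oW)}{t}-\frac{1+t}{tn}\log(1-\epsilon).
\]
The right side tends to $\oD$ when $n\to\infty$ and then $t\downarrow0$. This settles $\beta_n^*(\epsilon)$. If $\liminf_n\alpha_n<1$, the same inequality applies along a subsequence for some $\epsilon<1$. Hence $B(W\|\oW)\le B^*(W\|\oW)\le\oD$.

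\section{Proof of the Hoeffding and Chernoff bounds: (\ref{hoeff}) and (\ref{chern})}\label{s6}
Equation (\ref{chern}) is Lemma \ref{Lkey} with $a=b=0$.

Let $H(r)$ be the middle expression in (\ref{hoeff}). By the definitions and the continuity of $\Phi_x$ at $s=1$,
\[
a<H(r)\iff K(a,r)<0 .
\]
By Lemma \ref{Lkey}, this holds exactly when $e^{na}\alpha_n+e^{nr}\beta_n$ decays exponentially for some sequence of strategies. Thus $a<H(r)$ implies $a\le B_e(r|W\|\oW)$. Conversely, let $a<B_e(r|W\|\oW)$ and $r'<r$. Some sequence has $e(\alpha)>a$ and $e(\beta)>r'$, and so $a<H(r')$. Therefore
\begin{equation}
H(r)\le B_e(r|W\|\oW)\le H(r')\qquad(r'<r).\label{sandwich}
\end{equation}

So far the channels were arbitrary. The assumption of Theorem \ref{T2} gives $\oW_x\ll W_x$, and Jensen's inequality gives $\phi_x(s)\ge-(1-s)D(\oW_x\|W_x)$. Hence $0\le H\le\sup_xD(\oW_x\|W_x)<\infty$ on $(0,\infty)$. As a supremum of affine functions, $H$ is convex, and so it is continuous there. Letting $r'\uparrow r$ in (\ref{sandwich}) proves the first equality in (\ref{hoeff}). The second is Lemma \ref{Lsphere}.

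\section{Proof of the Han-Kobayashi bound: (\ref{hk})}\label{s7}
Substitute $t=-s$ and write
\[
h:=\sup_{t\ge0}\frac{tr-\phi(-t|W\|\oW)}{1+t},\qquad
h(P):=\sup_{t\ge0}\frac{tr-\phi(-t|W\|\oW|P)}{1+t}.
\]
Clearly $0\le h\le h(P)$ for every $P$, and Lemma \ref{Lholder} gives $h\le B_e^*(r|W\|\oW)$. Fix $c>h$ and $\gamma>0$. It suffices to show that $B_e^*(r|W\|\oW)\le c+\gamma$ and that $h(P)\le c+\gamma$ for some $P\in\cP^2(\cX)$.

Since $W_x\ll\oW_x$, we may take $\ow_x>0$ everywhere. With $\log0=-\infty$, put
\[
T:=\frac{c+1}{\gamma},\qquad
Z(x,y):=\log\frac{w_x(y)}{\ow_x(y)}-r+c,\qquad
G_x(t):=e^c\,\E_{W_x}e^{tZ}=e^{(1+t)c-tr}\Phi_x(-t).
\]

\emph{Step 1: Two inputs.} We find $P\in\cP^2(\cX)$ such that $G:=\int G_x\,P(dx)\ge1$ on $[0,T]$.

Each $G_x$ is convex and continuous, so $J_x:=\{t\in[0,T]\mid G_x(t)\le1\}$ is a closed interval or empty. If some $J_x$ is empty, take the point mass at that $x$. Otherwise, note that no $t$ lies in all the $J_x$, because $c>h$. Then two of them are disjoint, since if they met pairwise, all would contain the supremum of their left endpoints. Choose $x,x',t_0$ with $\max J_x<t_0<\min J_{x'}$. Both $G_x(t_0)$ and $G_{x'}(t_0)$ exceed $1$, and convexity gives $G_x'(t_0)>0>G_{x'}'(t_0)$. Choose $P$ on $\{x,x'\}$ with $G'(t_0)=0$. The convex function $G$ then has minimum $G(t_0)>1$.

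\emph{Step 2: A set that is not too small.} Let $R:=WP$, $S_n:=\sum_{k=1}^nZ(x_k,y_k)$, and $A_n:=\{S_n\ge-n\gamma\}$. We show that
\begin{equation}
R^n(A_n)\ge e^{-n(c+\gamma)}\quad\text{for all large }n.\label{ld}
\end{equation}
Apply Lemma \ref{Lkey} to the distributions $R$ and $dR':=e^{c+TZ}dR/G(T)$, with $a=c$ and $b=\log G(T)$. For $s\in[0,1]$,
\[
(1-s)a+sb+\phi(s|R\|R')=\log G(sT)\ge0,
\]
so $K(a,b)\ge0$ for this pair. The test that decides for $R'$ on $A_n$ has weighted error
\[
e^{nc}R^n(A_n)+e^{nc}\,\E_{R^n}\bigl[e^{TS_n}1_{\{S_n<-n\gamma\}}\bigr]\le e^{nc}R^n(A_n)+e^{-n}.
\]
By the lemma, this cannot decay exponentially along any subsequence, which proves (\ref{ld}).

\emph{Step 3: The test.} Draw the inputs independently from $P$. On $A_n$, decide for $W$ with probability $e^{-n(c+\gamma)}/R^n(A_n)$, which is at most $1$ for large $n$ by (\ref{ld}). In all other cases decide for $\oW$. On $A_n$ we have $\prod_k\ow_{x_k}(y_k)\le e^{-n(r-c-\gamma)}\prod_kw_{x_k}(y_k)$. Therefore
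\[
1-\alpha_n=e^{-n(c+\gamma)},\qquad \beta_n\le e^{-n(r-c-\gamma)}(1-\alpha_n)=e^{-nr}.
\]
Hence $B_e^*(r|W\|\oW)\le c+\gamma$. This is also a test between the distributions $WP$ and $\oW P$, so Lemma \ref{Lholder} for that pair gives $h(P)\le c+\gamma$. Letting $c\downarrow h$ and $\gamma\downarrow0$ proves (\ref{hk}).

\section{Concluding remarks and future study}
The four bounds rest on two inductions over the recursion (\ref{rec}). One uses H\"older's inequality, and the other uses Lemma \ref{Lmean}. In the latter, the order $\sigma$ of the geometric mean is determined by the current weights of the two hypotheses and not by the input. This is why no auxiliary channel has to be built and no variance has to be bounded.

The estimate (\ref{finite}) holds at every length and for arbitrary channels. When $K(a,b)$ is finite, the choice $\eta=n^{-1/4}$ shows that $\frac1n\log\cE_n(a,b)$ is within $O(n^{-1/4})$ of its limit, with a constant depending only on $a$, $b$, and $K(a,b)$. We have not tried to optimize this rate, and leave its best order for future study.

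\end{document}
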